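# Any-Dimensional Invariant Universality for Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that accepts inputs of all sizes is universal if it approximates every continuous invariant function on compact subsets of an infinite-dimensional limit space. That space depends on a norm. Existing theorems design an architecture for each family of norms, and often require bounded inputs. We prove universality for *every* compatible norm and *every* compact set, for arrays of any order under duplication or zero-padding. The norm affects only an initial linear layer, and for the usual norms this layer is unnecessary. For sets, graphs, and point clouds, the models run in polynomial time. They are universal, in particular, on the unbounded graphons that arise as limits of sparse graphs. We also answer a question of Yao, Levin, and Díaz on graph networks of fixed width or depth.

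## 1 Introduction

Networks for sets, graphs, and point clouds use one list of parameters for inputs of every size. Yao, Levin, and Díaz [1] gave a meaning to universality for such networks. Following [2], they complete the union of the input spaces in a norm, pass to orbits, and ask for uniform approximation on compact sets. They prove four universality theorems:

- for sequences, in the $\ell_p$ norm;
- for measures, in the Wasserstein-$p$ distance with $p<\infty$;
- for graphons with values in $[0,1]$, in the cut norm;
- for point clouds in a fixed ball, in the $L^2$ norm.

Each theorem has its own architecture, because a layer that is continuous in one norm can be discontinuous in another. For instance, their graph models are already discontinuous on the unit ball of $L^p$ kernels with the cut distance, for every $1<p<\infty$. This leads to the question we study.

> *Is there one architecture that is continuous and universal whatever the norm?*

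The answer is yes, up to one linear layer, and that layer cannot be avoided in general.

**Main contributions.**

(***Every norm, every compact set***) Theorem 3.1 gives a model class that is continuous on the whole limit space and universal on all compact sets of orbits. It applies to arrays of any order with any compatible norm, and so includes the four settings above. The main ingredient is a structure theorem: after a linear change of variables, every compatible norm dominates the cut norm, and the cut norm still distinguishes its orbits.

(***A cut-continuous activation***) Entrywise nonlinearities are not continuous in the cut norm [4]. We replace them by a Euclidean projection onto a convex set comparable to the dual ball. This activation is Hölder continuous from the cut norm to $L^2$. For graphs it is a semidefinite program.

(***Instantiations***) We obtain universality on $L^p$ graphons, one of the sparse settings proposed as future work in [1]. For the graph networks of [1], we show that width two is universal, while width one and bounded depth are not. With our activation, bounded depth suffices. For arrays of order three, polynomial-time universality in the cut norm would give an algorithm for noisy 3-XOR.

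**Outline.** Section 2 sets up the spaces. Section 3 states the main theorem and constructs the models. Section 4 specializes them, and Section 5 lists what remains open. Proofs are in the appendices.

### 1.1 Related work

**Universality across sizes.** The closest work is [1]. It builds on results for measures [3] and for graphons in $L^p$ distances [4]. Levin and Chandrasekaran [5] obtain sketching and generalization rates in metrics defined by sampling, on compact input sets closed under sampling. Amran, Gilat, and Levie [6] prove universality of message passing on sparse graphs, in a pseudometric that identifies graphs with the same color refinement statistics. These results concern particular topologies. For an arbitrary norm, distances to template orbits trivially separate points. Those features depend on the norm and require an optimization over permutations, and our models need neither.

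**Invariant norms.** Our structure theorem has two classical precedents. Rearrangement-invariant function spaces on $[0,1]$ embed in $L^1$ [8]. On uniformly bounded kernels, the cut norm is continuous with respect to every *smooth* invariant norm, and the associated orbit distances are lower semicontinuous in the cut distance [7, Section 14.2]. We assume neither smoothness nor boundedness, allow any order, and allow norms that see diagonals, such as the partition norms of [9].

**Borrowed tools.** The semidefinite relaxation of the cut norm through Grothendieck's inequality is due to Alon and Naor [10]. Convex programs were used as layers in [11]. Our readout uses the vertex sampling familiar from [5, 7]. The width-two result is a graphon analogue of Dvořák's theorem on 2-degenerate graphs [12], and its proof uses the edge subdivision idea of [13]. Spectral truncation of kernels appears in [14].

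## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set. Throughout, fix $d,k\ge1$ and a closed subgroup $H\subseteq\mathrm O(k)$.

**Arrays.** An array of *order* $s$ and *size* $n$ is a map $[n]^s\to\mathbb R^k$. The group $G_n=\mathrm S_n\times H$ permutes all indices simultaneously and acts on values through $H$. As in [1], sizes are related by one of two embeddings.

- **Duplication.** Here $n\preceq N$ means $n\mid N$. An array is identified with a step function on $[0,1)^s$, built on the intervals $I^n_i=[\frac{i-1}n,\frac in)$. Inner products use Lebesgue measure.
- **Zero-padding.** Here $n\preceq N$ means $n\le N$. An array is identified with a finitely supported function on $\mathbb N^s$. Inner products use counting measure.

In both cases $G_\infty=\bigcup_nG_n$ acts on arrays of all sizes and preserves inner products.

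**Definition 2.1.** An *array sequence* is a family of $G_n$-invariant linear spaces $V_n$ of arrays of order $d$ and size $n$, with $V_n\subseteq V_N$ for $n\preceq N$. A *compatible norm* is a $G_\infty$-invariant norm $\|\cdot\|$ on $V_\infty=\bigcup_nV_n$.

The *limit space* $\overline{V_\infty}$ is the completion of $V_\infty$. It carries the pseudometric
$$\overline{\mathrm d}(x,y)=\inf_{g\in G_\infty}\|gx-y\|,$$
and the *orbit space* is obtained by identifying points at distance zero. The orbit space is complete, since a Cauchy sequence of orbits has a subsequence with Cauchy representatives. It therefore agrees with the one in [1].

**Channels.** Let $\pi$ be a partition of $[d]$ into $s$ numbered classes, and let $\pi(a)$ be the number of the class of $a$. The corresponding diagonal of an array $x$ is
$$x_\pi(i_1,\dots,i_s)=x(i_{\pi(1)},\dots,i_{\pi(d)}).$$
Under duplication, the *lift* $\iota x$ is the list of all $x_\pi$. Under zero-padding, it lists the sum of each $x_\pi$ over each subset of its $s$ indices, including the empty subset.

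We call the positions in this list *channels*. Let $T_n$ be the space of all lists of size-$n$ arrays having the orders of these channels, and let $T=\bigcup_nT_n$. The map $\iota:V_\infty\to T$ is linear and equivariant, and $\iota V_n\subseteq T_n$. One channel holds $x$ itself, and we regard $V_\infty$ as a subspace of that channel.

Let $E_n:T\to T_n$ be the orthogonal projection. It averages over boxes under duplication, and deletes entries with an index above $n$ under zero-padding.

**Definition 2.2.** A compatible norm is *monotone* if $E_nV_\infty\subseteq V_\infty$ and $\|E_nx\|\le\|x\|$ for all $n$ and $x$.

The cut norm, the $L^p$ and $\ell_p$ norms for $1\le p\le\infty$, Orlicz norms, and the operator and Schatten norms of kernels are monotone.

**The cut norm.** A *rational set* is a finite union of half-open intervals with rational endpoints. A *test array* is an element of $T$ that equals $e\,\mathbf 1_{S_1\times\dots\times S_s}$ in one channel and zero in the others, where $e\in\mathbb R^k$ is a unit vector. The $S_i$ are rational sets under duplication and singletons under zero-padding. Test arrays span $T$. Put
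$$\|u\|_\square=\sup\{\langle u,z\rangle: z\text{ a test array}\}\le\|u\|_2 .$$
Under duplication, this is the usual cut norm on matrices, and it is equivalent to the $L^1$ norm in order one. Under zero-padding, it is the largest norm of an entry. Let $\overline T$ be the completion of $T$ in this norm. Write $\delta_\square$ and $\delta_2$ for the orbit distances of $\|\cdot\|_\square$ and $\|\cdot\|_2$.

## 3 How can one architecture serve every norm?

Step 2 below defines a class $\mathcal F$ of invariant functions on $\overline T$. It depends on the embedding and on $d,k,H$, but not on the array sequence or its norm.

**Theorem 3.1 (Universality for every norm).** *For every array sequence and every compatible norm, there is a linear equivariant map $\Lambda:V_\infty\to T$ with $\Lambda V_n\subseteq T_n$ such that:*

1. *For each $f\in\mathcal F$, the model $f\circ\Lambda$ extends to a continuous function on the whole orbit space.*
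2. *These models are dense in $C(K)$ for every compact subset $K$ of the orbit space.*
3. *The map $\Lambda$ comes from a finite-dimensional space of linear layers that does not depend on the norm. If the norm is monotone, one can take $\Lambda x=x$.*
4. *Under zero-padding, and under duplication with $d\le2$, each model can be evaluated on a rational input to accuracy $\eta$ in time polynomial in $n$, the bit length of the input, and $\log(1/\eta)$.*

In part 4, the parameters of the model are constants available to any precision. By part 3, the single class $\mathcal F$ is continuous and universal for all monotone norms at once.

The layer $\Lambda$ is needed in general. On symmetric matrices under duplication, consider the norm $\|A\|_\square+|\operatorname{tr}A|/n$. The identity matrices converge in this norm to a point $\xi\ne0$, but they converge to $0$ in the cut norm. A model continuous in both norms takes the same value at $\xi$ and at $0$. So no class is continuous and universal for both.

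The proof of Theorem 3.1 is organized by the three steps of [1].

**Step 1 (Compact sets).** We do not characterize the compact sets of each norm. Instead, we embed all of them in one space.

**Theorem 3.2 (Reduction to the cut norm).** *There is a map $\Lambda$ as in Theorem 3.1, satisfying part 3, and a constant $c$ such that $\|\Lambda x\|_\square\le c\|x\|$ on $V_\infty$. Its extension $\Lambda:\overline{V_\infty}\to\overline T$ satisfies*
$$\delta_\square(\Lambda x,\Lambda y)=0\quad\Longrightarrow\quad\overline{\mathrm d}(x,y)=0 .$$
*Consequently, $\Lambda$ maps every compact set of orbits homeomorphically onto a compact set of orbits in $\overline T$.*

The proof is in Appendix A.

**Step 2 (Continuity).** We now define $\mathcal F$, beginning with duplication. Let $\mathcal C\subseteq T$ be the product over channels of the following sets.

- Order one: the arrays whose entries have norm at most one.
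- Order two: the arrays $z(i,j)=X_iy_j$, where $X_i\in\mathbb R^{k\times r}$ and $y_j\in\mathbb R^r$ for some $r$, with $\|X_i\|_F\le1$ and $|y_j|\le1$.
- Order at least three: the convex hull of the test arrays.

For $R>0$, our activation is the projection
$$\Pi_Ru=\operatorname*{argmin}_{z\in R\mathcal C}\|u-z\|_2 .$$
In order one, it clips each entry to the ball of radius $R$.

**Proposition 3.3 (The activation).** *The map $\Pi_R$ is well defined and equivariant, and $\Pi_RT_n\subseteq T_n$. There is $\kappa=\kappa(d,k)$ such that, for all $u\in T$,*
$$\|\Pi_Ru-\Pi_Rv\|_2^2\le2\kappa R\,\|u-v\|_\square\qquad(v\in T),\tag{1}$$
$$\|u-\Pi_Ru\|_\square\le3\kappa\,\|u-v\|_\square\qquad(v\in\tfrac R2\mathcal C).\tag{2}$$

By (1), $\Pi_R$ extends to $\overline T$. Its values are lists of $L^2$ functions bounded by $R$, and both inequalities persist.

For a list $p$ of $L^2$ functions and $t\in[0,1)^m$, define the sample $p[t]\in T_m$ as follows. In each channel, its entry at $(i_1,\dots,i_s)$ is $p(t_{i_1},\dots,t_{i_s})$ if the indices are distinct, and zero otherwise. The class $\mathcal F$ consists of the functions
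$$f(u)=\int_{[0,1)^m}P\big((\Pi_Ru)[t]\big)\,dt,\tag{3}$$
where $R>0$, $m\in\mathbb N$, and $P$ is a $G_m$-invariant polynomial on $T_m$. On an input of size $n$, the integral is an average of $n^m$ terms.

Under zero-padding, take $R\in\mathbb N$ and $m=dR$. Let $\tau_R(u)$ be the $(R+1)$-st largest norm of an entry of $u$, over all channels. Let $\Theta_Ru$ be obtained by replacing each nonzero entry $a$ with $(1-\tau_R(u)/|a|)_+\,a$. At most $R$ entries survive, so some permutation $\sigma$ moves $\Theta_Ru$ into $T_m$. The class $\mathcal F$ consists of the functions
$$f(u)=P(\sigma\,\Theta_Ru),\tag{4}$$
with $P$ as above. Invariance of $P$ makes the choice of $\sigma$ irrelevant.

**Theorem 3.4 (Continuity of $\mathcal F$).** *The functions (3) are invariant and $\frac12$-Hölder on $\overline T$. The functions (4) are invariant and Lipschitz on bounded subsets of $\overline T$.*

**Step 3 (Universality).** It remains to treat the cut norm itself.

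**Theorem 3.5 (Universality of $\mathcal F$).** *The class $\mathcal F$ is dense in $C(K)$ for every compact set $K$ of orbits in $\overline T$.*

Appendix B proves the results of Steps 2 and 3 and deduces Theorem 3.1.

## 4 Instantiations

This section uses duplication throughout.

### 4.1 Set functions

Take $V_n=\mathbb R^{n\times k}$ and trivial $H$. Every compatible norm is monotone here, because $E_nx$ is an average of permuted copies of $x$. So the norm imposes no change of architecture at all.

**Corollary 4.1.** *Let the activation be Lipschitz, non-polynomial, and asymptotically polynomial at $\pm\infty$. Then the normalized DeepSets models $\mu\mapsto\sigma(\int\rho\,d\mu)$, with one-hidden-layer networks $\rho$ and $\sigma$, are continuous and universal on compact sets for every compatible norm.*

*Proof.* By Theorem 3.2, the orbit space maps continuously and injectively into the $L^1$ orbit space, which is the Wasserstein space $\mathcal P_1(\mathbb R^k)$. On that space, the models are continuous and universal on compact sets [1, Theorems 4.5 and 4.6]. ∎

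This extends Theorem 4.6 of [1] from the normalized $\ell_p$ norms with $p<\infty$ to all norms, including $L^\infty$ and the Orlicz norms.

### 4.2 Graph functions

Take symmetric matrices, with $k=1$ and trivial $H$. The limit space of the cut norm contains all integrable symmetric kernels.

**Sparse graphs.** For $p>1$, every ball $K=\{W:\|W\|_p\le b\}$ is compact in the cut distance [15]. These kernels arise as limits of sparse graphs whose adjacency matrices are divided by their edge density. Theorem 3.1 gives polynomial-time models that approximate any cut-continuous target uniformly on $K$. If a model has error $\varepsilon$ on $K$ and the target is continuous on the orbit space, then the error is at most $\varepsilon+o(1)$ along any graph sequence converging to a point of $K$.

The graph models of [1] do not have this property. They span the homomorphism densities $t(F,\cdot)$ of simple graphs. For $1<p<\infty$, the kernels
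$$W_\eta(s,t)=\tfrac12\eta^{-1/p}\,\mathbf 1_{\min(s,t)<\eta}$$
lie in the unit ball of $L^p$ and tend to zero in the cut norm as $\eta\to0$. Yet the density of a star with $j>p$ leaves is at least $2^{-j}\eta^{1-j/p}$, which tends to infinity.

**Fixed width and depth.** The models of [1] are linear combinations of
$$h_m^{a,b}(W)=\int_{[0,1]^m}\prod_{i<j}\big(a_{ij}W(t_i,t_j)+b_{ij}\big)\,dt .$$
They are realized there by networks of depth $m$. Layer $i$ multiplies a running tensor by the copies $a_{ij}W+b_{ij}$ with $j>i$, and then integrates out $t_i$. The authors ask whether universality is possible at fixed width or depth.

A copy with $a_{ij}=0$ is only a scalar factor. We therefore define the *width* of $h_m^{a,b}$ as $\max_i\#\{j>i:a_{ij}\neq0\}$. The terms of a linear combination can be run consecutively, using one scalar accumulator. Let $\mathcal H_w$ be the span of the models of width at most $w$, and let $\mathcal W_0$ be the space of $[0,1]$-valued graphons with the cut distance.

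**Theorem 4.2 (Fixed width).** *The class $\mathcal H_2$ is dense in $C(\mathcal W_0)$. The class $\mathcal H_1$ is not dense, and neither is the span of the models of any bounded depth.*

The running tensors in Theorem 4.2 still have unbounded order. Our activation lets us bound both the depth and the order. For a symmetric $L^2$ kernel $p$ and $\tau>0$, let $\Sigma_\tau p$ be obtained by replacing each eigenvalue $\lambda$ of its integral operator with $\operatorname{sign}(\lambda)(|\lambda|-\tau)_+$.

**Theorem 4.3 (Fixed depth).** *For every monotone norm on symmetric matrices, the models $h\circ\Sigma_\tau\circ\Pi_R$ with $h\in\mathcal H_2$ and $R,\tau>0$ are continuous and dense in $C(K)$ for every compact set $K$ of orbits. On an $n\times n$ input, each is computed by one semidefinite projection, one eigendecomposition, and one polynomial DeepSets readout of the eigenvectors, with coefficients determined by the eigenvalues. The readout uses $O(n)$ arithmetic operations.*

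Thus the target accuracy affects the constants in the cost, but not the exponent of $n$. Both theorems are proved in Appendix C.

### 4.3 Point cloud functions

Take $V_n=\mathbb R^{n\times k}$ and $H=\mathrm O(k)$ or $\mathrm{SO}(k)$. Again every compatible norm is monotone. The model (3) clips each point to the ball of radius $R$ and averages an invariant polynomial over $m$-tuples of points. Expanding $P$ into monomials shows that it is a polynomial in finitely many moments of the clipped cloud, so it costs $O(n)$ operations.

By Theorem 3.1, these models are continuous on all of $\mathcal P_p(\mathbb R^k)/H$ and universal on each of its compact subsets, for every $1\le p<\infty$. The corresponding theorem of [1] requires $p=2$ and a common bounded support.

### 4.4 Functions of higher-order arrays

The restriction $d\le2$ in Theorem 3.1(4) reflects a computational obstacle. In *noisy 3-XOR with bias $\beta$*, one draws $\zeta\in\{\pm1\}^n$ uniformly and observes independent uniform triples $(i,j,l)\in[n]^3$. Each triple is labeled by $\zeta_i\zeta_j\zeta_l$ times an independent sign of mean $\beta$. For fixed $0<\beta<1$, distinguishing $O(n)$ such observations from ones with uniform labels is conjectured to be hard; see [16, 17] for the origins of this assumption.

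**Proposition 4.4.** *Consider scalar arrays of order three with the cut norm and trivial $H$, and let $\chi=(1,-1)$. Suppose that a continuous invariant function $f$ on the limit space satisfies $f(0)\ne f(\beta\chi^{\otimes3})$ and can be evaluated to any fixed accuracy in polynomial time. Then, for some constant $\Delta$, a polynomial-time test distinguishes $\Delta n$ observations of noisy 3-XOR with bias $\beta$ from uniformly labeled ones, with probability tending to one.*

Every continuous universal class contains a function separating these two arrays. The proof is in Appendix C.

## 5 Conclusions and future work

For arrays under duplication or zero-padding, the choice of norm determines which targets are continuous and which sets are compact. It constrains the architecture only through one linear layer. For sets, graphs, and point clouds, that architecture is efficient and needs no bound on the inputs.

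Our results give no approximation rates and concern only scalar outputs. Among sparse graph limits, we cover $L^p$ graphons but not graphexes or action convergence. It would also be useful to replace the semidefinite projection by a layer whose cost is nearly linear in the number of edges.

## Appendix A. Proof of Theorem 3.2

If the norm is monotone, let $\iota$ denote the inclusion $V_\infty\subseteq T$ throughout this appendix. Otherwise, let it be the lift of Section 2. Define
$$B=\{z\in T:\ |\langle\iota x,z\rangle|\le\|x\|\ \text{ for all }x\in V_\infty\}.$$
This set is convex, symmetric, and $G_\infty$-invariant.

### A.1 Arrays represent the norm

For $n\preceq N$, let $Y_{n,N}\subseteq\mathrm S_N$ be the following group. Under duplication, it consists of the permutations preserving each of the $n$ consecutive blocks of length $N/n$. Under zero-padding, it consists of those fixing $[n]$ pointwise. In both cases it fixes all arrays of size $n$.

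**Lemma A.1.** *For each $x\in V_n$, there is $z\in B\cap T_n$ with $\langle\iota x,z\rangle=\|x\|$.*

*Proof.* We first show that
$$x'\in V_\infty,\quad E_n\iota x'=\iota x\quad\Longrightarrow\quad\|x\|\le\|x'\|.\tag{5}$$
For a monotone norm, this is the definition. Otherwise, choose $N\succeq n$ with $x'\in V_N$, and put $y=x'-x$.

Call a subset of $[N]^d$ *flat* if it is cut out by conditions of two kinds. The first kind is $i_a=i_b$. The second is "$i_a$ lies in block $j$" under duplication, and "$i_a=j$" under zero-padding, where $j\in[n]$. The identity $E_n\iota y=0$ says that $y$ sums to zero over every flat set.

Flat sets are closed under intersection, and the $Y_{n,N}$-orbits in $[N]^d$ are the atoms of the Boolean algebra they generate. By inclusion–exclusion, $y$ sums to zero over every orbit. Hence the average of $x'$ over $Y_{n,N}$ is $x$. Invariance and convexity of the norm give (5).

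Now $q(u)=\inf\{\|x'\|:E_n\iota x'=u\}$ is a seminorm on the subspace $E_n\iota V_\infty$ of $T_n$. By (5), $q(\iota x)=\|x\|$. The Hahn–Banach theorem gives $z\in T_n$ with $\langle\iota x,z\rangle=\|x\|$ and $|\langle u,z\rangle|\le q(u)$ on that subspace. For every $x'\in V_\infty$,
$$|\langle\iota x',z\rangle|=|\langle E_n\iota x',z\rangle|\le\|x'\|,$$
so $z\in B$. ∎

**Lemma A.2.** *For every $n$, we have $E_nB\subseteq B$.*

*Proof.* Let $z\in B$. Under duplication, let $N\to\infty$ through common multiples of $n$ and the size of $z$. Let $z_N\in B$ be the average of $z$ over $Y_{n,N}$. At a tuple of distinct indices, $z_N$ is the mean of $z$ over the tuples of distinct indices in the same box, which differs from $E_nz$ by $O(1/N)$. The other tuples have total measure $O(1/N)$, and $z_N$ is uniformly bounded. Thus $z_N\to E_nz$ in $L^2$, and $E_nz\in B$.

Under zero-padding, fix $x\in V_\infty$ and choose $N\ge n$ with $\iota x,z\in T_N$. Take a permutation $\sigma$ that fixes $[n]$ pointwise and moves $[N]\setminus[n]$ outside $[N]$. Then $|\langle\iota x,E_nz\rangle|=|\langle\iota x,\sigma z\rangle|\le\|x\|$. ∎

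### A.2 Test arrays come from one finite size

Under duplication, let $\gamma_1,\dots,\gamma_a$ be nonnegative rational-valued step functions of size $b$, with $\sum_i\gamma_i=1$ and $\int\gamma_i=1/a$. They define a *Markov map*
$$M\varphi=\sum_i\varphi(i)\gamma_i,\qquad\varphi\in\mathbb R^a.$$
We let $M$ act on $T_a$ along every index of every channel.

The rational matrix $(\gamma_i(j)/b)_{i,j}$ has row sums $1/a$ and column sums $1/b$. So some interval permutation $\sigma$ satisfies $|\sigma I_i^a\cap I_j^b|=\gamma_i(j)/b$ for all $i,j$. It follows that $M=E_b\sigma$ on $T_a$. By Lemma A.2,
$$M(B\cap T_a)\subseteq B.\tag{6}$$

**Lemma A.3.** *Under either embedding, every test array has the form $E_b\sigma u$, where $\sigma$ is a permutation, $u\in T_{2d}$, and $\|u\|_2\le(d+1)^d$.*

*Proof.* Under zero-padding, a permutation moves the at most $d$ indices involved into $[2d]$.

Under duplication, consider $e\,\mathbf 1_{S_1\times\dots\times S_s}$. Put $\psi_i=\mathbf 1_{S_i}-|S_i|$ for $i\le s$, and $\psi_i=0$ for $s<i\le d$. The functions
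$$\gamma_{2i-1}=\frac{1+\psi_i}{2d},\qquad\gamma_{2i}=\frac{1-\psi_i}{2d}\qquad(i\in[d])$$
define a Markov map $M$. Let $\varphi_i\in\mathbb R^{2d}$ equal $|S_i|+d$ at position $2i-1$, $|S_i|-d$ at position $2i$, and $|S_i|$ elsewhere. Then $M\varphi_i=|S_i|+\psi_i=\mathbf 1_{S_i}$. Take $u=e\,\varphi_1\otimes\dots\otimes\varphi_s$. ∎

### A.3 The linear layer

Let $D=\operatorname{span}B$. This space is invariant under $G_\infty$ and every $E_n$. For $u\in T_n$, let $Lu$ be the orthogonal projection of $u$ onto $D\cap T_n$. For $z\in D$,
$$\langle u-Lu,z\rangle=\langle u-Lu,E_nz\rangle=0.$$
Thus $L$ is the orthogonal projection of $T$ onto $D$, independently of the choice of $n$. It is self-adjoint and preserves each $T_n$. It commutes with $G_\infty$ and each $E_n$, since these operators preserve $D$ and its orthogonal complement. Define
$$\Lambda=L\iota .$$

**The bound.** By Lemma A.2, $B\cap T_{2d}$ spans $D\cap T_{2d}$. Being convex and symmetric, it contains a neighborhood of zero in that finite-dimensional space. So there is $c$ such that $Lu\in cB$ whenever $u\in T_{2d}$ and $\|u\|_2\le(d+1)^d$.

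For a test array $z=E_b\sigma u$ as in Lemma A.3, we get $Lz=E_b\sigma Lu\in cB$. Therefore
$$\langle\Lambda x,z\rangle=\langle\iota x,Lz\rangle\le c\|x\|.$$
This proves $\|\Lambda x\|_\square\le c\|x\|$.

**The parameters.** Consider the linear maps on $T$ that preserve each $T_n$ and commute with $G_\infty$ and each $E_n$. By Lemma A.3, each is determined by its restriction to $T_{2d}$, so they form a finite-dimensional space. The map $\Lambda$ is the lift of Section 2 followed by one of them. In the monotone case this holds because the inclusion is the lift followed by projection onto one channel.

If the norm is monotone and $z\in V_\infty\cap T_n$, then $x\mapsto\langle x,z\rangle=\langle E_nx,z\rangle$ is a bounded functional on $V_\infty$. Hence $V_\infty\subseteq D$ and $\Lambda x=x$.

### A.4 Injectivity on orbits

Each $z\in T$ is a linear combination of test arrays, so $\langle\cdot,z\rangle$ extends continuously to $\overline T$. For $z\in B$, we have $\langle\Lambda x,z\rangle=\langle\iota x,z\rangle$ on $V_\infty$. It follows that $|\langle\Lambda x,z\rangle|\le\|x\|$ on $\overline{V_\infty}$.

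Suppose $\delta_\square(\Lambda x,\Lambda y)=0$. Choose $(\sigma_j,h_j)\in G_\infty$ with $\|(\sigma_j,h_j)\Lambda x-\Lambda y\|_\square\to0$. Pass to a subsequence with $h_j\to h\in H$. Since $\|(h_j-h)u\|_\square\le\|h_j-h\|_{\mathrm{op}}\|u\|_\square$, replacing $x$ by $hx$ lets us assume
$$\|\sigma_j\Lambda x-\Lambda y\|_\square\to0 .$$

Fix $\varepsilon>0$, and choose $n$ and $x',y'\in V_n$ within $\varepsilon$ of $x,y$. For any $z_j\in B$,
$$\langle\iota(\sigma_jx'-y'),z_j\rangle\le2\varepsilon+\langle\sigma_j\Lambda x-\Lambda y,z_j\rangle .\tag{7}$$
The last term tends to zero if the $z_j$ are combinations of boundedly many test arrays with bounded coefficients. We construct such $z_j$ for each embedding.

**Zero-padding.** Pass to a subsequence along which both the set $\{i\in[n]:\sigma_j(i)\in[n]\}$ and the values of $\sigma_j$ on it are constant. Let $\sigma$ be its first member. There are permutations $\omega_j$ fixing $[n]$ pointwise such that $\sigma_j=\omega_j\sigma$ on $[n]$.

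Put $w=\sigma x'-y'$, so that $\sigma_jx'-y'=\omega_jw$. Lemma A.1 gives $z\in B$ with $\langle\iota w,z\rangle=\|w\|$. Taking $z_j=\omega_jz$ in (7) yields $\|w\|\le2\varepsilon$. Hence $\overline{\mathrm d}(x,y)\le4\varepsilon$.

**Duplication.** The matrices $\rho_j(a,b)=|\sigma_jI_a^n\cap I_b^n|$ are nonnegative, with all row and column sums equal to $1/n$. Pass to a subsequence with $\rho_j\to\rho$, and set $\theta=1/(4d^2)$.

The nonnegative matrices with these sums that vanish wherever $\rho$ does form a rational polytope containing $\rho$. Choose a rational point $\rho'$ of it so close to $\rho$ that $(1-\theta)\rho'<\rho$ on the support of $\rho$. For all large $j$,
$$(1-\theta)\rho'\le\rho_j\quad\text{entrywise}.\tag{8}$$

Choose a multiple $N$ of $n$ and $\sigma\in\mathrm S_N$ with $|\sigma I_a^n\cap I_b^n|=\rho'(a,b)$. Put $w=\sigma x'-y'$. Lemma A.1 gives $z\in B\cap T_N$ with $\langle\iota w,z\rangle=\|w\|$.

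Fix a large $j$. By (8), there are disjoint rational sets $J_1,\dots,J_N$, each of measure $(1-\theta)/N$, such that
$$I_i^N\subseteq\sigma I_a^n\cap I_b^n\quad\Longrightarrow\quad J_i\subseteq\sigma_jI_a^n\cap I_b^n .$$
Let $J_0$ be the complement of their union. Let $M_j$ be the Markov map with $\gamma_i=\mathbf 1_{J_i}+\mathbf 1_{J_0}/N$, and set $z_j=M_jz$. By (6), $z_j\in B$. Each channel of $z_j$ is constant on products of the $N+1$ sets $J_i$, and its entries are averages of entries of $z$. So the last term of (7) tends to zero.

To compute the left side of (7), write $\bar\varphi$ for the mean of $\varphi$, and put $A_t\varphi=(1-t)\varphi+t\bar\varphi$. For a scalar step function $\psi$ of size $n$ and $i\in[N]$,
$$\int_{J_i}\psi=(1-\theta)\int_{I_i^N}\psi,\qquad\int_{J_i}\sigma_j\psi=(1-\theta)\int_{I_i^N}\sigma\psi .$$
Summing over $i$ shows that both $\psi$ and $\sigma_j\psi$ have integral $\theta\bar\psi$ over $J_0$. Hence, for $\varphi\in\mathbb R^N$,
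$$\langle\psi,M_j\varphi\rangle=\langle\psi,A_\theta\varphi\rangle,\qquad\langle\sigma_j\psi,M_j\varphi\rangle=\langle\sigma\psi,A_\theta\varphi\rangle .$$
Apply these identities along every index. The left side of (7) equals $Q(\theta)$, where
$$Q(t)=\langle\iota w,A_tz\rangle$$
and $A_t$ also acts along every index. Letting $j\to\infty$ gives $Q(\theta)\le2\varepsilon$.

The function $Q$ is a polynomial of degree at most $d$, and $Q(0)=\|w\|$. For rational $t\in[0,1]$, the map $A_t$ is Markov, so (6) gives $|Q|\le\|w\|$ on $[0,1]$. Markov's inequality for polynomials states that $\max_{[0,1]}|Q'|\le2d^2\max_{[0,1]}|Q|$. Thus
$$Q(\theta)\ge(1-2d^2\theta)\|w\|=\tfrac12\|w\|.$$
We conclude that $\|w\|\le4\varepsilon$ and $\overline{\mathrm d}(x,y)\le6\varepsilon$.

Since $\varepsilon$ was arbitrary, $\overline{\mathrm d}(x,y)=0$ under both embeddings. The map induced by $\Lambda$ on orbits is therefore Lipschitz and injective, and so it is a homeomorphism from each compact set onto its image. ∎

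## Appendix B. Remaining proofs from Section 3

### B.1 Proof of Proposition 3.3

We first record the properties of $\mathcal C$. It is symmetric and $G_\infty$-invariant, contains all test arrays, and has entries of norm at most one. It is also convex, satisfies $E_n\mathcal C\subseteq\mathcal C$, and has compact intersection with each $T_n$. These last three properties are clear in order one, and we check the other orders.

- In order two, applying $E_n$ amounts to averaging the $X_i$ and the $y_j$ over blocks. So the size-$n$ members are those with a size-$n$ factorization. They form a linear image of the set of Gram matrices of the $y_j$ and the rows of the $X_i$. This is the compact convex set of positive semidefinite $(k+1)n\times(k+1)n$ matrices obeying $2n$ trace bounds on diagonal blocks.
- In higher orders, $E_n$ maps a test array to $e$ times a product of $[0,1]$-valued step functions of size $n$. This is a convex combination of size-$n$ test arrays, and those form a compact set.

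Next, there is $\kappa=\kappa(d,k)$ such that
$$\langle u,z\rangle\le\kappa\|u\|_\square\qquad(u\in T,\ z\in\mathcal C).\tag{9}$$
A channel of order one contributes at most $2k\|u\|_\square$, and a channel of order at least three contributes at most $\|u\|_\square$. For order two, we use Grothendieck's inequality [10]: there is an absolute constant $K_G$ such that, for real $a_{ij}$ and vectors $v_i,y_j$ of norm at most one,
$$\sum_{i,j}a_{ij}\langle v_i,y_j\rangle\le K_G\max_{\xi_i,\zeta_j\in\{\pm1\}}\sum_{i,j}a_{ij}\xi_i\zeta_j .$$
Applied to each of the $k$ coordinates, it bounds the contribution by $4kK_G\|u\|_\square$. This proves (9).

For $u\in T_n$, let $p$ be the nearest point of $R\mathcal C\cap T_n$. For every $z\in R\mathcal C$,
$$\langle u-p,z-p\rangle=\langle u-p,E_nz-p\rangle\le0.\tag{10}$$
So $p$ is the unique nearest point of $R\mathcal C$. Thus $\Pi_R$ is well defined, preserves $T_n$, and is equivariant.

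Let $p'=\Pi_Rv$. Add (10) with $z=p'$ to the corresponding inequality for $v$ with $z=p$. Since $p-p'\in2R\mathcal C$, (9) gives
$$\|p-p'\|_2^2\le\langle u-v,p-p'\rangle\le2\kappa R\|u-v\|_\square .$$
This is (1).

Finally, let $v\in\frac R2\mathcal C$ and let $z$ be a test array. Apply (10) to $v+\frac R2z\in R\mathcal C$. Since $p-v\in\frac{3R}2\mathcal C$,
$$\tfrac R2\langle u-p,z\rangle\le\langle u-p,p-v\rangle=\langle u-v,p-v\rangle-\|p-v\|_2^2\le\tfrac{3R}2\kappa\|u-v\|_\square .$$
Taking the supremum over $z$ gives (2). ∎

### B.2 Proof of Theorem 3.4

**Duplication.** Invariance follows from equivariance of $\Pi_R$, invariance of $P$, and the fact that interval permutations preserve measure. For uniform $t\in[0,1)^m$,
$$\mathbb E\,\|p[t]-p'[t]\|_2^2\le\|p-p'\|_2^2 .\tag{11}$$
Let $\ell$ be a Lipschitz constant of $P$ on the elements of $T_m$ with entries of norm at most $R$. By (11) and (1),
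$$|f(u)-f(v)|\le\ell\sqrt{2\kappa R\|u-v\|_\square}.$$

**Zero-padding.** Here $\overline T$ consists of the lists whose entries vanish at infinity, and invariance is immediate. The function $\tau_R$ is $1$-Lipschitz. Shrinking a vector is $1$-Lipschitz in the vector and in the threshold, so $\Theta_R$ is $2$-Lipschitz.

Let $p=\Theta_Ru$ and $p'=\Theta_Rv$. Choose index sets $U,U'$ of cardinality $m$ supporting them, and a bijection $U\to U'$ fixing $U\cap U'$ pointwise. A tuple contained in $U\cap U'$ is matched to itself. At any other tuple in $U$, the list $p'$ vanishes, and $p$ vanishes at the matched tuple in $U'$. Hence matched entries of $p$ and $p'$ differ by at most $2\|p-p'\|_\square\le4\|u-v\|_\square$. The claim follows because $P$ is Lipschitz on bounded sets. ∎

### B.3 Proof of Theorem 3.5

Fix $\Phi\in C(K)$ and $\varepsilon>0$. For $\ell\ge1$, define
$$\Psi(u)=\min_{v\in K}\big(\Phi(v)+\ell\,\delta_\square(u,v)\big),\qquad u\in\overline T.$$
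This function is invariant and $\ell$-Lipschitz for $\delta_\square$. Since $\Phi$ is bounded and uniformly continuous, we can fix $\ell$ so that $|\Psi-\Phi|\le\varepsilon$ on $K$.

For any $m$ and $b$, some $G_m$-invariant polynomial is within $\varepsilon$ of $\Psi$ on the elements of $T_m$ with entries of norm at most $b$. To see this, apply the Weierstrass theorem and average over the compact group $G_m$.

**Zero-padding.** The continuous invariant functions $\tau_R$ decrease pointwise to zero as $R\to\infty$. By Dini's theorem, we can choose $R$ such that
$$\|u-\Theta_Ru\|_\square\le\tau_R(u)\le\varepsilon/\ell\qquad(u\in K).$$
Choose $P$ as above with $m=dR$ and $b=\max_K\|u\|_\square$. Then (4) is within $3\varepsilon$ of $\Phi$ on $K$.

**Duplication.** The sets $\frac R2\mathcal C$ increase to $T$, because $\mathcal C$ is convex, symmetric, and contains a spanning set. Their cut-norm distances from $u$ are continuous invariant functions of $u$ that decrease to zero. By Dini's theorem and (2), we can choose $R$ such that
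$$\|u-\Pi_Ru\|_\square\le\varepsilon/\ell\qquad(u\in K).\tag{12}$$

By (1), the orbits of the lists $\Pi_Ru$ with $u\in K$ form a $\delta_2$-compact set. Put $e_m(p)=\mathbb E\,\delta_2(p,p[t])$. These functions are invariant, and (11) shows that they are $2$-Lipschitz for $\delta_2$.

We claim that $e_m(v)\to0$ for each $v\in T_n$. Sort $t_1,\dots,t_m$, which does not change the orbit of $v[t]$. Consider the step function with the values of $v$, built on $n$ consecutive intervals whose lengths are the empirical frequencies of $I_1^n,\dots,I_n^n$. It agrees with $v[t]$ outside the cells with a repeated index, and those have measure at most $d^2/m$. The frequencies converge to $1/n$, so the claim follows from the law of large numbers and bounded convergence.

Since $T$ is dense in $L^2$ and the $e_m$ are equicontinuous, they tend to zero uniformly on compact sets. Choose $m$ with $e_m(\Pi_Ru)\le\varepsilon/\ell$ on $K$, and choose $P$ as above with $b=R$. For $u\in K$ and $p=\Pi_Ru$, consecutive terms of
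$$\Phi(u),\qquad\Psi(u),\qquad\Psi(p),\qquad\mathbb E\,\Psi(p[t]),\qquad\mathbb E\,P(p[t])$$
differ by at most $\varepsilon$. The last term is the model (3). ∎

### B.4 Proof of Theorem 3.1

Parts 1 and 3 follow from Theorems 3.2 and 3.4. For part 2, let $\Phi\in C(K)$. By Theorem 3.2, $\Phi\circ\Lambda^{-1}$ is continuous on the compact set $\Lambda K$, so Theorem 3.5 applies.

For part 4, the lift is computed directly. The space $T_n$ has a basis of polynomially many coordinate test arrays. The proof of Lemma A.3 expresses each as $Mu$ or $\sigma u$, with explicit $u\in T_{2d}$ and an explicit map $M$ or $\sigma$. Its image under $L$ is $MLu$ or $\sigma Lu$. Hence $\Lambda$ is computed in polynomial time from the fixed matrix $L|_{T_{2d}}$.

Evaluating (4) requires only sorting, shrinking, and a fixed polynomial. For (3) with $d\le2$, the projection splits over channels and is explicit in order one. In order two, it minimizes a convex quadratic over the set of Gram matrices in Appendix B.1. That set contains an explicit ball of inverse-polynomial radius and lies in a ball of polynomial radius.

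The ellipsoid method [18] therefore finds $z\in R\mathcal C\cap T_n$ with $\|u-z\|_2^2\le\|u-\Pi_Ru\|_2^2+\eta^2$, in time polynomial in $n$, the bit length, and $\log(1/\eta)$. By (10), $\|z-\Pi_Ru\|_2\le\eta$. The readout is an average of $n^m$ terms, and by (11) it is Lipschitz in $z$. ∎

## Appendix C. Proofs from Section 4

We use three standard facts from [7]. The space $\mathcal W_0$ is compact. The densities $t(F,\cdot)$ of simple graphs are continuous on it. Two graphons with the same such densities are at cut distance zero.

### C.1 Proof of Theorem 4.2

The space $\mathcal H_2$ consists of continuous functions and contains the constants. It is an algebra: to multiply two models, use disjoint sets of variables and set $a_{ij}=0$, $b_{ij}=1$ between them. By the Stone–Weierstrass theorem, it suffices to show that $\mathcal H_2$ separates points.

Suppose that it does not distinguish $W$ from $W'$. Fix a simple graph $F$. For positive integers $\mathbf l=(l_e)$, let $F^{\mathbf l}$ be obtained by replacing each edge $e$ with a path of $l_e$ edges. We prove
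$$t(F^{\mathbf l},W)=t(F^{\mathbf l},W')$$
by induction on the number of edges with $l_e=1$.

If there are none, list the new vertices before the original ones. Each vertex then has at most two later neighbors, so $t(F^{\mathbf l},\cdot)\in\mathcal H_2$ and the equality holds.

Otherwise, choose $e$ with $l_e=1$, keep the other lengths fixed, and let the length $j$ of this path vary. Write $W=\sum_i\lambda_i\varphi_i\otimes\varphi_i$ with orthonormal $\varphi_i$ and nonzero $\lambda_i\in[-1,1]$. Integrating out the vertices outside the path gives a bounded kernel $Z_W$ in its two endpoints, independent of $j$. The density equals
$$\sum_i\lambda_i^j\langle\varphi_i\otimes\varphi_i,Z_W\rangle=\int\lambda^{j-1}\,d\nu_W(\lambda),\qquad\nu_W=\sum_i\lambda_i\langle\varphi_i\otimes\varphi_i,Z_W\rangle\,\delta_{\lambda_i}.$$
By the Cauchy–Schwarz and Bessel inequalities, $\nu_W$ is a finite signed measure on $[-1,1]$. It has no atom at zero.

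The induction hypothesis covers all $j\ge2$, so $\nu_W$ and $\nu_{W'}$ have the same moments of every positive order. By the Weierstrass theorem, their difference is supported at zero, and hence it vanishes. This gives the equality for $j=1$ and completes the induction. Taking all $l_e=1$ shows that $\delta_\square(W,W')=0$.

A model of width one expands into densities of forests. These do not distinguish the constant graphon $1/2$ from the balanced complete bipartite graphon, since all degrees equal $1/2$ in both. Models of bounded depth span a finite-dimensional space, which is closed and proper in $C(\mathcal W_0)$. ∎

### C.2 Proof of Theorem 4.3

For $k=1$, the order-two part of $\mathcal C$ is invariant under transposition. So $p=\Pi_Ru$ is a symmetric kernel, bounded by $R$. Write $p=\sum_i\lambda_i\varphi_i\otimes\varphi_i$ and $\Sigma_\tau p=\sum_i\mu_i\varphi_i\otimes\varphi_i$.

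The map $\Sigma_\tau$ is equivariant and preserves the size of step kernels. It is $1$-Lipschitz in $L^2$, being the proximal map of $\tau$ times the nuclear norm. Moreover,
$$\|p-\Sigma_\tau p\|_\square\le\|p-\Sigma_\tau p\|_{\mathrm{op}}\le\tau,\qquad\operatorname{rank}\Sigma_\tau p\le R^2/\tau^2 .$$
We have $|\mu_i|\le\lambda_i^2/\tau$, and $\sum_i\lambda_i^2\varphi_i(s)^2=\|p(s,\cdot)\|_2^2\le R^2$ almost everywhere. By Cauchy–Schwarz, $|\Sigma_\tau p|\le R^2/\tau$.

The class $\mathcal H_2$ is unchanged by invertible affine rescalings of $W$. By Theorem 4.2, it is therefore continuous and universal on the symmetric kernels bounded by $R^2/\tau$. Together with (1) and Theorem 3.2, this proves that the models are continuous.

For density, Theorem 3.2 lets us regard $K$ as a compact set of orbits in $\overline T$. Choose $\Psi$, $\ell$, and $R$ as in Appendix B.3, so that (12) holds. Set $\tau=\varepsilon/\ell$, and choose $h\in\mathcal H_2$ within $\varepsilon$ of $\Psi$ on the symmetric kernels bounded by $R^2/\tau$. Then $h\circ\Sigma_\tau\circ\Pi_R$ is within $4\varepsilon$ of the target on $K$.

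Finally, $h$ is a fixed linear combination of homomorphism densities. Let $r=\lceil R^2/\tau^2\rceil$, and pad the list of retained eigenpairs with zeros to length $r$. Then
$$t(F,\Sigma_\tau p)=\sum_{\alpha:E(F)\to[r]}\ \prod_{e\in E(F)}\mu_{\alpha(e)}\prod_{v\in V(F)}\int_0^1\prod_{e\ni v}\varphi_{\alpha(e)}(s)\,ds .$$
This is a fixed polynomial in the $\mu_i$ and in finitely many moments of the $n$ points $(\varphi_1(i),\dots,\varphi_r(i))$. It is computed in $O(n)$ arithmetic operations. ∎

### C.3 Proof of Proposition 4.4

Choose $\eta>0$ such that the values of $f$ on the $2\eta$-neighborhoods of the orbits of $0$ and $\beta\chi^{\otimes3}$ lie in two disjoint closed intervals. Fix an integer $\Delta\ge5/\eta^2$. Given $q=\Delta n$ observations, let $x(i,j,l)$ be $n^3/q$ times the sum of the labels observed at $(i,j,l)$.

Condition on $\zeta$. Then $\mathbb Ex=\beta\zeta^{\otimes3}$ in the planted case, and $\mathbb Ex=0$ for uniform labels. For $S_1,S_2,S_3\subseteq[n]$, the pairing $\langle x,\mathbf 1_{S_1\times S_2\times S_3}\rangle$ is an average of $q$ independent variables in $[-1,1]$. These $8^n$ boxes suffice to compute the cut norm of a size-$n$ array. Hoeffding's inequality and a union bound give
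$$\Pr\big(\|x-\mathbb Ex\|_\square>\eta\big)\le2\cdot8^ne^{-q\eta^2/2}\longrightarrow0 .$$
Sorting $\zeta$ shows that $\delta_\square(\zeta^{\otimes3},\chi^{\otimes3})\to0$ in probability. So, with probability tending to one, $x$ lies in the neighborhood corresponding to its distribution. Evaluating $f(x)$ to a fixed accuracy distinguishes the two cases. ∎
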